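# Dimension-Free Degree Bounds for Quantum Feedback Control from a Known Pure State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-squares hierarchy of Holtorf et al. bounds the performance of quantum feedback by a polynomial of degree $d$ in the density matrix. We ask how $d$ must grow with the size of the quantum system. For the lossless measurements admitted by that hierarchy, controls in a box, ball or polytope, and a known pure initial state, we prove that the required degree is bounded independently of the Hilbert space dimension. The bound is polynomial in the inverse accuracy, the horizon, the numbers of controls and detectors, the degree of the costs, and the operator norms of the data. No smoothness of the value function is assumed. If the initial state is drawn from a finite set of pure states, the bound also depends polynomially on the logarithm of its cardinality. This dependence cannot be removed: for an explicit system of $q+1$ qubits, some initial distribution leaves a constant gap up to a degree of order $2^{q/4}$.

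**Index Terms:** Quantum Feedback, Stochastic Optimal Control, Quantum Filtering, Sums of Squares

## I. Introduction

A feedback controller for a quantum device should be judged against the best performance that the device allows. Holtorf, Schäfer, Arnold, Rackauckas and Edelman [1] bound this benchmark by searching for a subsolution of the Hamilton–Jacobi–Bellman (HJB) equation among polynomials of degree $d$. They prove convergence when the value function is smooth, and find degrees up to ten informative for one qubit. For $q$ qubits, however, the Hilbert space has dimension $n=2^q$ and the state has $n^2-1$ real coordinates. Must the degree grow with $n$ as well?

Existing estimates do grow with the dimension. For deterministic control, Korda, Henrion and Jones [2] obtained a doubly logarithmic rate. Schlosser, Tacchi and Lazarev [3] improved it to a logarithmic rate and, under further assumptions, to a polynomial rate whose exponent deteriorates with the number of variables. Even for static optimization on a sphere, the bound of Fang and Fawzi [4] requires a degree proportional to the dimension. Recent certificates for open-loop quantum control reach larger systems by exploiting the structure of individual models [5].

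We show that, under the assumptions of Section III, a known pure initial state makes the dimension irrelevant to the degree (Theorem 1). For $q$ qubits with data of polynomial size, degree $\mathrm{poly}(q)$ gives inverse-polynomial accuracy. For general initial distributions, degree $2^{\Omega(q)}$ can be necessary (Theorem 2).

The key idea is to exchange memory for degree. We attach a classical memory that holds a coarse summary of the controls and the measurement record. The enlarged system has a nearly optimal subsolution that is *affine* in the quantum state. We then remove the memory by a soft maximum, at a cost in degree that is polylogarithmic in the effective number of memory states.

Several ingredients have precedents. The smallness of the set of reachable quantum states was observed in [6], [7]. Lemma 2 is an infinitesimal form of the fidelity submartingale of [8], [9], and mollifying subsolutions is a standard device [10]. Dimension-free estimation of many observables underlies the quantum OR lemma [11], [12] and recent shadow tomography [13], [14]. Those results concern values. We need sum-of-squares inequalities that survive differentiation and jumps, which Lemmas 4 and 5 provide.

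Sections II and III fix the notation and the problem. Section IV proves the degree bound, Section V extends it, and Section VI gives the lower bound. Section VII concludes.

## II. Notation

**Linear algebra** – We write $\|\cdot\|$ for the operator norm and $\le$ for the semidefinite order. The variable $\rho$ ranges over Hermitian $n\times n$ matrices of unit trace, and $\mathcal P$ is the set of rank-one projectors. A Hermitian operator $C$ on $j$ copies of $\mathbb C^n$ defines the polynomial $\langle C\rangle=\operatorname{tr}(C\rho^{\otimes j})$.

**Orders of magnitude** – A parameter $\Lambda\ge2$ will measure the size of the data. A quantity is *moderate* if its magnitude is at most $\Lambda^c$, and *tame* if it is at most $\exp(\Lambda^c)$. Here $c$ is an absolute constant that may change from line to line. In particular, it never depends on $n$.

**Algebraic geometry** – For a set $\mathcal G$ of polynomials, $Q_D[\mathcal G]$ consists of the sums $s_0+\sum_{g\in\mathcal G}s_gg$ with sum-of-squares multipliers and all terms of degree at most $D$.

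We write $p\preceq p'$ if $p'-p$ agrees on $\mathcal P$ with a sum of squares of moderate degree. In a family of such relations the degree bound is uniform. The relation $p\succeq0$ is preserved by sums, integrals, products of moderately many factors, and composition with affine maps that send $\mathcal P$ into itself.

On $\mathcal P$ we have $\langle C^*C\rangle=\|C\rho^{\otimes j}\|_{\rm HS}^2$. Hence $C\ge0$ implies $\langle C\rangle\succeq0$ for moderate $j$. In particular, every affine function that is nonnegative on $\mathcal P$ is $\succeq0$.

We write $\|p\|_*\le a$ for $-a\preceq p\preceq a$. Such bounds add. They also multiply, because
$$2(aa'\pm pp')=(a+p)(a'\pm p')+(a-p)(a'\mp p').$$

## III. Quantum stochastic optimal control and its bounds

Let $H(u)=H_0+\sum_{j=1}^Ku_jH_j$ with $u\in U$. The jump operators $\sigma_1,\dots,\sigma_L$ are divided into homodyne channels HD and photon counting channels PC, all of unit efficiency. Put
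$$A_u=-iH(u)-\tfrac12\sum_l\sigma_l^*\sigma_l,\qquad x_l=\langle\sigma_l+\sigma_l^*\rangle,\qquad \lambda_l=\langle\sigma_l^*\sigma_l\rangle,$$
$$b=A_u\rho+\rho A_u^*+\sum_{\rm HD}\sigma_l\rho\sigma_l^*+\sum_{\rm PC}\lambda_l\rho,$$
$$g_l=\sigma_l\rho+\rho\sigma_l^*-x_l\rho,\qquad h_l=\sigma_l\rho\sigma_l^*/\lambda_l .$$
The record $Y$ consists of currents $dY^l=x_l\,dt+dW^l$ for $l\in{\rm HD}$ and counters $Y^l$ of intensity $\lambda_l$ for $l\in{\rm PC}$. The conditioned state obeys
$$d\rho_t=b\,dt+\sum_{\rm HD}g_l\,dW^l+\sum_{\rm PC}(h_l-\rho)\,dY^l.\tag{QFE}$$
Its generator is $\mathcal A=\partial_t+\mathcal D$, where
$$\mathcal Dw=\nabla w[b]+\tfrac12\sum_{\rm HD}\nabla^2w[g_l,g_l]+\sum_{\rm PC}\lambda_l\,(w\circ h_l-w).$$

Let $V(t,\rho)$ be the infimum of $\mathbb E[\int_t^T\ell(\rho_{t'},u_{t'})\,dt'+m(\rho_T)]$ over non-anticipative controls, given $\rho_t=\rho$. As in [1], the initial state is drawn from a distribution $\nu_0$ on $\mathcal P$ and is available to the controller, so $J^*=\int V(0,\cdot)\,d\nu_0$. We call it *known* if $\nu_0$ is a Dirac measure. The hierarchy of [1] is
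$$\begin{aligned}J_d^*=\sup_{\deg w\le d}\ &\int w(0,\cdot)\,d\nu_0\\ \text{s.t. }\ &\mathcal Aw+\ell\in Q_{d+2}[\mathcal T\cup\mathcal B\cup\mathcal U],\\ &m-w(T,\cdot)\in Q_d[\mathcal B].\end{aligned}\tag{sosHJB}$$
Here $\mathcal T=\{t,T-t\}$, $\mathcal B=\{\pm(\operatorname{tr}\rho^2-1)\}$, and $\mathcal U$ describes $U$. Since $\mathcal P$ is invariant, Dynkin's formula gives $w\le V$ on $[0,T]\times\mathcal P$ for every feasible $w$.

For $n\ge3$, the sphere described by $\mathcal B$ is larger than $\mathcal P$; for example, it contains $\operatorname{diag}(2,2,-1)/3$. We nevertheless keep the hierarchy exactly as stated.

**Assumption 1.** We have $1\le T\le\Lambda$ and $K,L,\|H_j\|,\|\sigma_l\|\le\Lambda$. The costs are $m=\langle C_m\rangle$ and $\ell=\sum_{|\alpha|\le\Lambda}u^\alpha\langle C_\alpha\rangle$. These operators act on $s\le\Lambda$ copies, and $\|C_m\|+\sum_\alpha\|C_\alpha\|\le\Lambda$.

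**Assumption 2.** The set $U\subset[-1,1]^K$ is nonempty, compact and convex. Every affine function that is nonnegative on $U$ belongs to $Q_2[\mathcal U]$.

**Assumption 3.** Each $\sigma_l$ with $l\in{\rm PC}$ has rank one or is a nonzero multiple of a unitary.

The condition $T\ge1$ can be arranged by rescaling time. Fidelities and subsystem purities are represented by projectors and swaps, so all tasks in [1, Table I] have costs of bounded size. Assumption 2 holds for the box with constraints $1-u_j^2$, the ball with constraint $1-|u|^2$, and polytopes with their linear constraints. It implies $1-u_j^2\in Q_4[\mathcal U]$.

Assumption 3 restates the requirement in [1] that $h_l$ be affine. Indeed, if $\operatorname{tr}(\rho)\,\sigma_l\rho\sigma_l^*=\lambda_lh_l$ with $h_l$ linear, then $\lambda_l$ either is proportional to the trace or divides every entry of $\sigma_l\rho\sigma_l^*$. Thus $h_l$ is a unitary conjugation or a reset to a pure state.

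Adding $\Lambda$ to $\ell$ shifts $J^*$ and $J_d^*$ equally, so we assume $\ell(\cdot,u)\succeq0$ for $u\in U$. We fix $\epsilon=1/(100\Lambda^2)$.

**Lemma 1.** *Let $C$ act on moderately many copies, and let $u\in U$.*

*(a) Each of $\nabla\langle C\rangle[b]$, $\nabla\langle C\rangle[g_l]$, $\nabla^2\langle C\rangle[g_l,g_l]$, $\langle C\rangle\circ h_l$ and $\mathcal D\langle C\rangle$ has $\|\cdot\|_*$ at most a moderate multiple of $\|C\|$.*

*(b) If $C$ acts on $s$ copies and $\phi\in\mathcal P$, then*
$$\langle C\rangle\succeq\langle C\rangle(\phi)-\epsilon-4s\|C\|^2\epsilon^{-1}(1-\langle\phi\rangle).$$

*(c) There is a moderate $\Gamma\ge1$ such that $\|\ell+\mathcal Dm\|_*\le\Gamma$ and $V$ is $\Gamma$-Lipschitz in time.*

*Proof.* (a) By the product rule, each expression equals $\langle C'\rangle$ for an operator $C'$ of the stated norm on at most two additional copies.

(b) Let $C'=C-\langle C\rangle(\phi)I$ and $P=\phi^{\otimes s}$. Since $PC'P=0$, unit vectors satisfy $\psi^*C'\psi\ge-4\|C\|\,\|(I-P)\psi\|$. Hence $C'\ge-\epsilon-4\|C\|^2\epsilon^{-1}(I-P)$. Now use $I-P\le\sum_i(I-\phi^{(i)})$, where the superscript indicates the copy.

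(c) Apply (a). By Dynkin's formula and time homogeneity, $V(t,\rho)=m(\rho)+\inf\mathbb E\int_0^{T-t}(\ell+\mathcal Dm)\,dt'$. ∎

## IV. A dimension-free bounding construction

### A. Affine subsolutions with memory

Fix a finite set $\mathcal S\subset\mathcal P$ and divide $[0,T]$ into $N$ intervals of length $\tau\le1$. Put
$$A'_u=A_u-\tfrac12\sum_{\rm HD}\sigma_l^2,\qquad \varrho^{-1}=1+\|A_0'\|+\sum_j\|H_j\|+\sum_l\|\sigma_l\|.$$
A *block* is a tuple $z=(z_0,\dots,z_K,y_1,\dots,y_L)$. Its coordinates lie in $\mathbb R/2\pi\varrho\mathbb Z$, except that $y_l\in\mathbb Z/2\mathbb Z$ for $l\in{\rm PC}$. Let $|z|$ be the sum of their distances from zero.

The memory is $v=(v_0,v_1,\dots,v_N)$, where $v_0\in\mathcal S$ and the other entries are blocks. Integrals over $v$ refer to the uniform probability measure. During the $i$th interval only the block $z=v_i$ moves, according to $dz=(dt,u\,dt,dY)$.

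The joint generator of $(t,\rho,v)$ is
$$\mathcal Jf=\delta_0f+\tfrac12\sum_{\rm HD}\delta_l^2f+\sum_{\rm PC}\lambda_l(f^l-f).\tag{1}$$
Here $\delta_0$ differentiates in $(t,\rho,z)$ along $(1,b,(1,u,(x_l)_{\rm HD}))$, and $\delta_l$ along $(0,g_l,\mathbf e_l)$, where $\mathbf e_l$ is the unit vector of $y_l$. The direction is held fixed in $\delta_l^2$. Finally, $f^l=f(t,h_l(\rho),v+\mathbf e_l)$. On functions independent of $v$ we have $\mathcal J=\mathcal A$.

Write $\partial_l=\partial/\partial y_l$ and $\Delta=\partial_{z_0}+\sum_ju_j\partial_{z_j}+\frac12\sum_{\rm HD}\partial_l^2$. For a Hermitian matrix $F(t,v)$, the terms in (1) containing $x_l$ and $\lambda_l$ cancel:
$$\begin{aligned}\mathcal J\langle F\rangle=\Big\langle&\partial_tF+\Delta F+A_u^*F+FA_u+\sum_{\rm PC}\sigma_l^*F(v+\mathbf e_l)\sigma_l\\&+\sum_{\rm HD}\big(\sigma_l^*F\sigma_l+\sigma_l^*\,\partial_lF+\partial_lF\,\sigma_l\big)\Big\rangle.\end{aligned}\tag{2}$$
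Thus $\mathcal J$ preserves the functions that are affine in $\rho$.

A block determines an approximate update of the filter. With $[\zeta]=\varrho\sin(\zeta/\varrho)$, let
$$M(z)=\exp\Big([z_0]A_0'-i\sum_{j\ge1}[z_j]H_j+\sum_{\rm HD}[y_l]\sigma_l\Big).$$
Define $\Phi_z:\mathcal P\to\mathcal P$ as $\phi\mapsto M\phi M^*/\operatorname{tr}(M\phi M^*)$, followed by $h_l$ for the smallest $l\in{\rm PC}$ with $y_l=1$, if there is one. Then $\Phi_0$ is the identity. The exponent has norm at most one, so the denominator is at least $e^{-2}$. The derivatives of $(z,\phi)\mapsto\Phi_z(\phi)$ up to order three, measured in trace norm, are therefore moderate.

**Lemma 2.** *There is a moderate $C_1$ such that $\mathcal J\langle\Phi_z(\phi)\rangle\ge-C_1|z|$ for all $\rho,\phi\in\mathcal P$ and $u\in U$.*

*Proof.* By (2) and the derivative bounds, it suffices to treat $z=0$. Let $F(z)=\Phi_z(\phi)$. We have $\Delta M(0)=A_u$ and $\partial_lM(0)=\sigma_l$. At $z=0$, the matrix in (2) therefore equals
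$$\Delta(M^*FM)+\sum_{\rm PC}\sigma_l^*F(\mathbf e_l)\sigma_l,$$
and likewise
$$\Delta(M^*M)+\sum_{\rm PC}\sigma_l^*\sigma_l=0.\tag{3}$$
Write $\rho=\psi\psi^*$, $\phi=\chi\chi^*$ and $\alpha=\chi^*\psi$. Near $z=0$ the projector $F$ fixes $M\chi$. Expanding $\|FM\psi-\alpha M\chi\|^2\ge0$ gives
$$\psi^*M^*FM\psi\ge2\operatorname{Re}(\bar\alpha\,\chi^*M^*M\psi)-|\alpha|^2\chi^*M^*M\chi.\tag{4}$$
Equality holds at $z=0$, so applying $\Delta$ there preserves the inequality. Inequality (4) also holds with $(\sigma_l,F(\mathbf e_l))$ in place of $(M,F)$, for $l\in{\rm PC}$. Add these inequalities. Their right-hand sides sum to zero by (3). ∎

**Lemma 3.** *There are moderate $N$ and $\theta$ and a Hermitian matrix $F(t,v)$ such that $f=\langle F\rangle$ satisfies*
$$\mathcal Jf+\ell\succeq-3\epsilon,\qquad f(T,\cdot,v)\preceq m+3\epsilon$$
*for all $v$, all $u\in U$ and all but finitely many $t$. For $\phi\in\mathcal S$ and $\rho\in\mathcal P$,*
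$$f(t,\rho,(\phi,0))\ge V_\phi(t,\rho)-3\epsilon,\qquad V_\phi:=V(t,\phi)-\theta(1-\langle\phi\rangle).$$
*The matrix $F$ is continuous, piecewise $C^1$ in $t$ and $C^2$ in $v$. Its norm is moderate and these derivatives are tame. None of the constants depends on $\mathcal S$.*

*Proof.* **Step 1: a control problem for the memory.** Set $\phi_v^0=v_0$, $\phi_v^i=\Phi_{v_i}(\phi_v^{i-1})$ and $\phi_v^{N+1}=\phi_v^N$. By the chain rule, their derivatives up to order three are tame for moderate $N$. On the $i$th interval, let $P(t,v)$ pass linearly from $\phi_v^i$ to $\phi_v^{i+1}$. For a moderate $\theta_0$ to be chosen, put $\theta=(1+T)\theta_0$ and
$$\Pi=\theta_0(1+T-t)(1-\langle P\rangle),$$
$$\tilde\ell=\ell(\phi_v^i,u)-\tfrac{\theta_0}2(1-\langle\phi_v^i\rangle)-\mathcal J\Pi .$$
Since $\mathcal J$ differentiates through at most two maps $\Phi$, the function $\tilde\ell$ is moderate. On each interval it has a tame Lipschitz constant in $t$ and the circle coordinates. If the blocks after $v_i$ vanish, then $P=\phi_v^i$, and Lemma 2 gives
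$$\tilde\ell\ge\ell(\phi_v^i,u)+\tfrac{\theta_0}2(1-\langle\phi_v^i\rangle)-\theta C_1|v_i|.\tag{5}$$

Consider the problem whose state is $v$ alone and whose *action* is the pair $(\rho,u)\in\mathcal P\times U$. The record has drifts $x_l(\rho)$ and intensities $\lambda_l(\rho)$. Actions are held constant on a time grid of mesh $\eta$ that refines the $N$ intervals. The running cost is $\tilde\ell$ and the terminal cost is $m(\phi_v^N)$. Backward induction gives a value function $\Upsilon$ on the grid and a measurable optimal policy.

**Step 2: comparison with $V$.** Run this policy from $v=(\phi,0)$ at a grid time $t_0$. The control and the following three states are non-anticipative functionals of the record:

- the chosen action $\rho_t^1$;
- the stored state $\rho_t^2=\phi_v^i$;
- the exact filter $\rho_t^3$ started at $\phi$.

Let $\mathbb P_j$ be the law of the record whose drifts and intensities are evaluated at $\rho^j$. Then $\mathbb P_1$ describes the auxiliary problem, and $\mathbb P_3$ describes an admissible control of (QFE). Put $I_j=\mathbb E_j\int_{t_0}^T(1-\operatorname{tr}\rho_t^j\rho_t^2)\,dt$.

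For $j=1,3$, the total variation distance from $\mathbb P_j$ to $\mathbb P_2$ is at most a moderate multiple of $\sqrt{I_j}$. To see this, first change the drifts. By Girsanov's theorem and Pinsker's inequality, this costs at most
$$\tfrac12\Big(\mathbb E_j\int\sum_{\rm HD}|x_l(\rho^j)-x_l(\rho^2)|^2dt\Big)^{1/2}.$$
Then change the intensities, coupling the counters until they first disagree. This costs at most the mean of $\int\sum_{\rm PC}|\lambda_l(\rho^j)-\lambda_l(\rho^2)|\,dt$ under the intermediate law. That integral is moderate, so taking its mean under $\mathbb P_j$ instead adds a moderate multiple of the first cost. The claim follows from the identity $\|\rho-\rho'\|_1=2\sqrt{1-\operatorname{tr}\rho\rho'}$ on $\mathcal P$.

During the $i$th interval the later blocks vanish. Moreover, $C_1\mathbb E_j|v_i|\le\omega$, where $\omega/\sqrt\tau$ is moderate and independent of $N$ and $\theta_0$. Lemma 2 and Dynkin's formula give $I_3\le T^2\omega$.

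Integrate (5) under $\mathbb P_1$. In the mean of $\int\ell(\rho_t^2,u_t)\,dt+m(\rho_T^2)$, replace $\mathbb P_1$ by $\mathbb P_3$, and then $\rho^2$ by $\rho^3$. We obtain
$$\Upsilon(t_0,(\phi,0))\ge V(t_0,\phi)-C_2\big(\sqrt{I_1}+\sqrt{I_3}\big)+\tfrac{\theta_0}2I_1-\theta T\omega,$$
where $C_2$ is moderate and independent of $C_1,\theta_0,N$. The loss is at most
$$C_2^2/(2\theta_0)+C_2T\sqrt\omega+\theta T\omega.\tag{6}$$
Choose $\theta_0\ge C_2^2/\epsilon$ so that $\theta_0/2$ also exceeds the coefficient in Lemma 1(b) for $\ell$ and $m$. Then choose a moderate $N$ that makes (6) at most $\epsilon$.

**Step 3: smoothing.** For a fixed action, the increments of the memory do not depend on $v$. Hence $\Upsilon$ is moderate and has a tame Lipschitz constant in the circle coordinates, uniformly in $\eta$. Its values at consecutive grid times differ by at most a tame multiple of $\sqrt\eta$.

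Mollify in the circle coordinates at an inverse-tame scale, so that $\Upsilon$ and $\tilde\ell$ change by at most $\epsilon$. Interpolate linearly in time, and call the result $\tilde\Upsilon$. Its $v$-derivatives up to order four are tame, and they change by a tame multiple of $\sqrt\eta$ over a grid step.

For each fixed action, the one-step Bellman inequality commutes with mollification. Expanding it by Dynkin's formula and dividing by $\eta$ gives
$$\mathcal J\tilde\Upsilon+\tilde\ell\ge-\epsilon-C_3\sqrt\eta,$$
with $C_3$ tame and independent of $\eta$. Choose an inverse-tame $\eta$ with $C_3\sqrt\eta\le\epsilon$ and $\Gamma\eta\le\epsilon$.

Set $f=\tilde\Upsilon-\Pi$. On $\mathcal P$ we now have
$$\mathcal Jf+\ell(\phi_v^i,u)-\tfrac{\theta_0}2(1-\langle\phi_v^i\rangle)\ge-2\epsilon.$$
The left-hand side is affine by (2), so the inequality holds with $\succeq$. Lemma 1(b) yields the first assertion. It also yields the second, since $f(T,\cdot,v)\preceq m(\phi_v^N)+\epsilon-\theta_0(1-\langle\phi_v^N\rangle)$. The lower bound follows from Step 2 and Lemma 1(c). ∎

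### B. Removal of the memory

From now on, "moderate" and "tame" refer to $\Lambda+\log|\mathcal S|$ in place of $\Lambda$. The numbers $\epsilon$ and $\theta$ keep their values.

We want to replace $f$ by $(\int f^kdv)^{1/k}$. The integral may range over an exponentially large interval, on which the $k$th root has no adequate approximation of low degree. We therefore take the root at the level of operators.

**Lemma 4.** *Let $I\le F_v\le2I$ be a measurable family on a probability space, and let $k$ be moderate. Put $f_v=\langle F_v\rangle$ and $j=8k^2$, and define*
$$\bar F_v=\frac1j\sum_{i=1}^jF_v^{(i)},\quad \hat Z=\int\bar F_v^{\,k}dv,\quad Z=\int f_v^k\,dv,\quad R=\langle\hat Z^{-1/k}\rangle.$$
*Then $\frac12\preceq R\preceq1$ and $\frac67\preceq ZR^k\preceq\frac32$.*

*Proof.* The first claim follows from $I\le\hat Z\le2^kI$. We next show that
$$f_v^k\succeq\tfrac67\langle\bar F_v^{\,k}\rangle,\qquad f_v^k\langle\bar F_v^{-k}\rangle\preceq\tfrac32.\tag{7}$$
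Averaging an operator over permutations of the copies does not change its polynomial. After diagonalizing $F_v$, both claims therefore reduce to drawing $k$ numbers without replacement from a list in $[1,2]$ with mean $\mu$.

For a list of length $j$, the mean of the remaining entries stays within $1/(8k-1)$ of $\mu$. The expected product of the draws is thus at least $\mu^k(1-\frac1{8k-1})^k\ge\frac67\mu^k$.

For a list of length $j+k$, the remaining mean stays within $1/(8k)$ of $\mu$. The product divided by the $k$th power of the final remaining mean thus has expectation at most $(1+\frac1{8k})^k(1-\frac1{8k})^{-k}\le\frac32$. This proves (7).

Now we use an operator Schwarz argument (cf. [15]). For the matrix polynomial $C_v=f_v^k\bar F_v^{-k/2}-Z\bar F_v^{k/2}\hat Z^{-1}$,
$$0\preceq\int\langle C_v^*C_v\rangle\,dv=\int f_v^{2k}\langle\bar F_v^{-k}\rangle\,dv-Z^2\langle\hat Z^{-1}\rangle.$$
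By (7), $Z^2\langle\hat Z^{-1}\rangle\preceq\frac32Z$. Multiplying by $\langle\hat Z^{-1}\rangle$ shows that $\Xi=Z\langle\hat Z^{-1}\rangle$ satisfies $\Xi^2\preceq\frac32\Xi$. Hence
$$\tfrac32\big(\tfrac32-\Xi\big)=\big(\tfrac32-\Xi\big)^2+\big(\tfrac32\Xi-\Xi^2\big)\succeq0.$$
The arithmetic–geometric mean inequality for $k$ commuting copies of $\hat Z^{-1/k}$ gives $R^k\preceq\langle\hat Z^{-1}\rangle$. Thus $ZR^k\preceq\Xi\preceq\frac32$.

Finally, positive numbers satisfy $\frac1{k+1}\sum_{i=0}^kr_i^{-k}\prod_{i'\ne i}r_{i'}\ge1$. Applied to $k+1$ commuting copies of $\hat Z^{-1/k}$, this gives $\langle\hat Z\rangle R^k\succeq1$. The lower bound follows from (7). ∎

**Lemma 5.** *There is a function $w_1(t,\rho)$, continuous and piecewise $C^1$ in $t$, such that*
$$\mathcal Aw_1+\ell\succeq-4\epsilon,\qquad w_1(T,\cdot)\preceq m+4\epsilon,\qquad w_1\ge V_\phi-6\epsilon\ \text{ on }\mathcal P$$
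*for all $u\in U$ and $\phi\in\mathcal S$, the first relation holding outside finitely many times. Each $w_1(t,\cdot)$ is represented by an operator of tame norm on moderately many copies, and $\|w_1(t,\cdot)\|_*$ is moderate.*

*Proof.* Let $\beta\ge1$ be a moderate bound for $\|F\|$ in Lemma 3. Replace $F$ by $(F+3\beta)/(2\beta)$, so that $I\le F\le2I$. Then $\mathcal Jf+p\succeq0$, where $p=(\ell+3\epsilon)/(2\beta)\succeq0$.

Each point $(\phi,0)$ has a neighborhood of inverse-tame measure $\mu$ on which $F$ varies by at most $\epsilon/(2\beta)$. Choose an even moderate $k$ with $\mu^{1/k}\ge1-\epsilon/(4\beta)$. Apply Lemma 4 at each time and put $X=ZR^k$, so that $\|1-X\|_*\le\frac12$.

Let $G$ be the Taylor polynomial of $x^{-1/k}$ at $1$, of a degree $D_0$ to be chosen. Define
$$r=R\,G(X),\qquad a=rf,\qquad w=Zr^{k-1},\qquad \xi=Zr^k-1.$$
These polynomials satisfy the exact identities
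$$\int a^kdv=1+\xi,\qquad w=\int a^{k-1}f\,dv,\qquad f=wa-\xi f.\tag{8}$$

In powers of $1-x$, both $G$ and $G^k$ have coefficients in $[0,1]$, and those of $G^k$ equal one up to order $D_0$. Hence $\|G(X)-1\|_*\le1$, so $r,a,w\succeq0$. Also $G'(X)$ and $G''(X)$ are bounded in $\|\cdot\|_*$ by an absolute constant. The polynomial $xG(x)^k-1$, whose value at $X$ is $\xi$, has coefficients in $[-1,1]$ that vanish up to order $D_0$.

The derivatives of $f,R,X$ occurring in (1) have tame $\|\cdot\|_*$ by Lemmas 1(a) and 3. For $\partial_tR$ we also use that $x^{-1/k}$ is operator Lipschitz on $[1,\infty)$ with constant at most one. Consequently $a$, $w$, and their derivatives and jumps in (1) have tame bounds independent of $D_0$. For $\xi$ the corresponding bounds carry an additional factor $D_0^22^{-D_0}$. Write $\approx$ for equality up to a term whose $\|\cdot\|_*$ is at most $D_0^22^{-D_0}$ times a tame constant independent of $D_0$.

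The directions in (1) do not depend on $v$, and $dv$ is translation invariant. Thus each $\delta$ and each jump commutes with integration. Differentiating (8) in a fixed direction gives
$$\delta w=\int a^{k-1}\delta f\,dv+(k-1)\Big(\frac{w\,\delta\xi}k-\xi\int a^{k-2}f\,\delta a\,dv\Big).$$
Differentiate again, and use $\delta f\approx a\,\delta w+w\,\delta a$ and $\int a^{k-1}\delta a\,dv\approx0$. This yields
$$\delta_l^2w\approx\int a^{k-1}\delta_l^2f\,dv+(k-1)\,w\int a^{k-2}(\delta_la)^2dv.$$

For the jumps, let $\Omega(a,a')=\big((k-1)a^k+a'^k\big)/k-a^{k-1}a'$. This binary form is nonnegative by Young's inequality, and hence is a sum of squares. By (8),
$$w^l-w-\int a^{k-1}(f^l-f)\,dv\approx w^l\Big(1-\int a^{k-1}a^l\,dv\Big)\approx w^l\int\Omega(a,a^l)\,dv.$$
Also $1-\int a^{k-1}dv\approx\int\Omega(a,1)\,dv$. Altogether,
$$\begin{aligned}\mathcal Aw+p\approx\int\Big[&a^{k-1}(\mathcal Jf+p)+p\,\Omega(a,1)\\&+\frac{k-1}2\,w\sum_{\rm HD}a^{k-2}(\delta_la)^2+\sum_{\rm PC}\lambda_lw^l\,\Omega(a,a^l)\Big]dv,\end{aligned}$$
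and every term on the right is $\succeq0$.

If $f\preceq p'$ for all $v$ and $\|p'\|_*$ is moderate, then similarly
$$w\preceq p'\int a^{k-1}dv\approx p'-p'\int\Omega(a,1)\,dv\preceq p'.$$
We apply this to $p'=2$ and to the rescaled terminal bound. Lastly, on $\mathcal P$,
$$w^k=Z(1+\xi)^{k-1},\qquad Z^{1/k}\ge f(t,\rho,(\phi,0))-\epsilon/\beta.$$
A moderate $D_0$ makes each error caused by $\xi$ at most $\epsilon/(2\beta)$. Then $w_1=2\beta w-3\beta$ has the stated properties. Its operator representation is obtained by multiplying out $Zr^{k-1}$. ∎

### C. Return to the hierarchy

Let $\mathcal Q$ be the cone of polynomials in $(t,\rho,u)$ of moderate degree that agree, for $\rho\in\mathcal P$, with an element of $Q_D[\mathcal T\cup\mathcal U]$ for a moderate $D$.

Call $p$ *$a$-bounded* if $a^2-p^2\in\mathcal Q$. This implies $a\pm p\in\mathcal Q$. Such bounds add by Cauchy–Schwarz, and they multiply because
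$$a^2a'^2-p^2p'^2=a'^2(a^2-p^2)+p^2(a'^2-p'^2).$$
A polynomial with $\|p\|_*\le a$ is $a$-bounded. By the Markov–Lukács theorem, so is a polynomial of moderate degree in $t$ alone, or in $u_j$ alone, that is bounded by $a$ on $[0,T]$ or $[-1,1]$, respectively.

**Lemma 6.** *There is a polynomial $w_2(t,\rho)$ of moderate degree such that $\mathcal Aw_2+\ell+7\epsilon\in\mathcal Q$ and $w_2(T,\cdot)\preceq m+7\epsilon$. Moreover, $w_2(0,\cdot)\ge V_\phi(0,\cdot)-9\epsilon$ on $\mathcal P$ for all $\phi\in\mathcal S$.*

*Proof.* We use kernels $\kappa(z)\propto(1-z^2/(T+3)^2)^{2D_1}$, normalized on $[-T-3,T+3]$. They are squares. Outside any inverse-moderate neighborhood of zero in this interval, a moderate $D_1$ makes $\kappa$ smaller than any given inverse-tame number.

*Time.* Extend $w_1$ by $m+4\epsilon+\Gamma(t-T)$ for $t>T$. By Lemma 1(c), its differential inequality persists. With $\beta=\epsilon/\Gamma$, set
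$$w_2(t,\rho)=\int_0^{T+2\beta}\kappa(t+\beta-t')\,w_1(t',\rho)\,dt'.$$
Let $\mu(t)$ be the mass of the kernel in this integral. For fixed $u\in U$, integration by parts gives
$$\begin{aligned}\mathcal Aw_2+\mu\,(\ell+4\epsilon)={}&\int\kappa(t+\beta-t')(\mathcal Aw_1+\ell+4\epsilon)\,dt'\\&+\kappa(t+\beta-T)\big(m+4\epsilon-w_1(T)\big)\\&+\kappa(t+\beta)w_1(0)-\kappa(t-\beta-T)w_1(T+2\beta).\end{aligned}$$
The first two terms lie in $\mathcal Q$. For suitable $D_1$, the last line plus $(1-\mu)(\ell+4\epsilon)$ is $\epsilon$-bounded. Thus $p(u)=\mathcal Aw_2+\ell+5\epsilon$ lies in $\mathcal Q$ for each fixed $u\in U$.

Up to errors of at most $\epsilon$ in $\|\cdot\|_*$, the polynomials $w_2(T)$ and $w_2(0)$ are averages of $w_1$ over $[T,T+2\beta]$ and $[0,2\beta]$. With Lemma 1(c), this proves both boundary assertions.

*Control.* For $\bar u\in U$, write $p(u)-p(\bar u)=\sum_j(u_j-\bar u_j)p_j$. The $p_j$ can be taken moderately bounded. For the contribution of $\ell$, this follows from Assumption 1.

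The other contribution is the time convolution of $\nabla w_1[-i[H_j,\rho]]$. At a fixed certificate degree $D$, the best bound $\|\cdot\|_*$ is a unitarily invariant seminorm. The function $\alpha\mapsto w_1(t',e^{-i\alpha H_j}\rho e^{i\alpha H_j})$ is an exponential sum with frequencies at most $2D\Lambda$. Bernstein's inequality, applied to linear functionals of norm one, bounds its derivative by the moderate number $a=2D\Lambda\sup_{t'}\|w_1(t')\|_*$. The convolution is then $a$-bounded, because $a\mu$ plus or minus it is a sum of squares on $\mathcal P$ and $\mu$ is $1$-bounded.

Completing squares gives $p(u)+\epsilon+C|u-\bar u|^2\in\mathcal Q$ with $C$ moderate. Take $\bar u$ to be the projection of $u'\in\mathbb R^K$ onto $U$. The function $|u-u'|^2-|u-\bar u|^2$ is affine and nonnegative on $U$. By Assumption 2,
$$p(u)+\epsilon+C|u-u'|^2\in\mathcal Q.$$
Multiply by $\prod_j\tilde\kappa(u_j-u_j')$, with a new kernel $\tilde\kappa$, and integrate over $u'\in[-2,2]^K$.

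The polynomial $p$ is tamely bounded by Lemmas 1(a) and 5. At moderate kernel degree, each univariate mass is within any prescribed inverse-tame distance of one, and each second moment is below any prescribed inverse-moderate number. The integral therefore differs from $p+\epsilon$ by an $\epsilon$-bounded polynomial. Hence $p+2\epsilon\in\mathcal Q$. ∎

It remains to pass from $\mathcal P$ to the larger sphere on which (sosHJB) is posed.

**Lemma 7.** *For some moderate $d$, Problem (sosHJB) has a feasible point that agrees with $w_2-8\epsilon(1+T-t)$ on $\mathcal P$.*

*Proof.* Let $\mathcal Q_B$ denote $Q_D[\mathcal T\cup\mathcal B\cup\mathcal U]$ with $D$ moderate. It contains all multiples of $\gamma=\operatorname{tr}\rho^2-1$ of moderate degree, so we compute modulo $\gamma$.

Let $E=\Pi_-(\rho\otimes\rho)$, where $\Pi_-$ is the antisymmetric projector. In orthonormal real coordinates, put $\Psi=\operatorname{tr}E^2=\sum_iE_i^2$. The $2\times2$ minors generate the vanishing ideal of the complex matrices of rank at most one [16], in which the cone over $\mathcal P$ is Zariski dense. Homogenizing by the trace, we see that a polynomial of degree $D$ vanishing on $\mathcal P$ equals $\sum_ip_iE_i$ with $\deg p_i\le D$.

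For $\eta>0$, each $\eta p_i^2+p_iE_i+E_i^2/(4\eta)$ is a square. Also $a-\sum_ip_i^2\in\mathcal Q_B$ for some finite $a$, because every coordinate is bounded in $\mathcal Q_B$. Take $\eta=\epsilon/a$, and argue likewise at the terminal time. For some finite $R_0$, whose size does not matter, we get
$$\mathcal Aw_2+\ell+8\epsilon+R_0\Psi\in\mathcal Q_B,\qquad m-w_2(T)+8\epsilon+R_0\Psi\in Q_D[\mathcal B].\tag{9}$$

Write $\hat A=A\otimes I+I\otimes A$, which commutes with $\Pi_-$, and $\mathcal M_lE=\hat\sigma_lE+E\hat\sigma_l^*$. The product rule gives $\nabla E[g_l]=(\mathcal M_l-2x_l)E$. The differential part of $\mathcal DE$ is
$$\hat A_u'E+E\hat A_u'^*+2\sum_{\rm PC}\lambda_lE+\sum_{\rm HD}\big(\tfrac12\mathcal M_l^2-x_l\mathcal M_l+x_l^2\big)E.$$
Moreover, $\Psi\circ h_l$ is $\Psi$ or $0$. Thus $\mathcal D\Psi$ is a combination of quadratic forms in $E$ of moderate norm, with coefficients $1,u_j,x_l,x_l^2,\lambda_l$. For a moderate $C$, the polynomial
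$$C\Big(1+|u|^2+\sum_{\rm HD}x_l^2+\sum_{\rm PC}\lambda_l^2\Big)\Psi-\mathcal D\Psi$$
is therefore a sum of squares.

By Assumption 3, each rate $\lambda_l$ is constant or is represented by a matrix of Hilbert–Schmidt norm at most $\Lambda^2$. So $\Lambda^4-\lambda_l^2\in\mathcal Q_B$.

The currents $x_l$ need more care, since they can be of order $\sqrt n$ on the sphere. Put $S_l=\sigma_l+\sigma_l^*$ and $\zeta_l=\operatorname{tr}(S_l\rho^2)-x_l$. Both $2\Lambda\operatorname{tr}\rho^2\pm\operatorname{tr}(S_l\rho^2)$ are sums of squares, so $8\Lambda^2+2\zeta_l^2-x_l^2\in\mathcal Q_B$. As $(\operatorname{tr}\rho^2)^2-\Psi$ is also a sum of squares, there is a moderate $C'$ with
$$C'\Big(\Psi+\sum_{\rm HD}\zeta_l^2\Big)-\mathcal D\Psi\in\mathcal Q_B.$$
Now $\nabla\gamma[g_l]=2\zeta_l-2x_l\gamma$, and $\gamma\circ h_l$ is $\gamma$ or $0$. Hence $\mathcal D(\gamma^2)\equiv4\sum_{\rm HD}\zeta_l^2$. The polynomial $\Theta=\Psi-C'\gamma^2/4$ thus vanishes on $\mathcal P$ and satisfies $C'\Psi-\mathcal D\Theta\in\mathcal Q_B$.

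Let $\vartheta=(1+T-t)^{2D_2}$, with $D_2$ moderate and $2D_2\ge(1+T)(1+C')$. Then $-\vartheta'-C'\vartheta\ge1$ on $[0,T]$, so
$$\mathcal A(-\vartheta\Theta)\equiv(-\vartheta'-C'\vartheta)\Psi+\vartheta\,(C'\Psi-\mathcal D\Theta)\in\Psi+\mathcal Q_B.$$
By (9) and $\vartheta(T)=1$, the polynomial $w_2-8\epsilon(1+T-t)-R_0\vartheta\Theta$ is feasible. ∎

**Theorem 1.** *There is an absolute constant $c$ such that, under Assumptions 1–3,*
$$0\le J^*-J_d^*\le1/\Lambda$$
*in each of the following cases:*

*(i) $\nu_0$ is supported on a finite set $\mathcal S\subset\mathcal P$, and $d\ge(\Lambda+\log|\mathcal S|)^c$;*

*(ii) $\nu_0$ is any distribution on $\mathcal P$, and $d\ge(\Lambda+n)^c$.*

*In particular, for a known pure initial state, degree $\Lambda^c$ suffices in every dimension.*

*Proof.* We have $(17+8T)\epsilon\le1/(4\Lambda)$. Lemmas 6 and 7 therefore give a feasible $w$ with
$$V(0,\rho)\ge w(0,\rho)\ge V(0,\phi)-\frac1{4\Lambda}-\theta(1-\operatorname{tr}\rho\phi)\tag{10}$$
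for all $\phi\in\mathcal S$ and $\rho\in\mathcal P$. Taking $\rho=\phi$ proves (i).

For (ii), recall that $\theta$ does not depend on $\mathcal S$. The outer inequality in (10) thus holds for all pairs of pure states. Choose $\mathcal S$ so that every $\rho\in\mathcal P$ has some $\phi\in\mathcal S$ with $1-\operatorname{tr}\rho\phi\le1/(4\Lambda\theta)$. The usual volume bound allows $\log|\mathcal S|=O(n\log\Lambda)$. Apply (10), and then its outer inequality with $\rho$ and $\phi$ exchanged. This gives $w(0,\rho)\ge V(0,\rho)-1/\Lambda$ on $\mathcal P$. ∎

**Remark 1.** Since $\Lambda$ may be increased freely, the theorem covers every accuracy. For $q$ qubits, a known pure initial state and $\Lambda=\mathrm{poly}(q)$, the semidefinite program has size $(n+K)^{O(d)}=2^{\mathrm{poly}(q)}$. A grid on $\mathcal P$ has doubly exponential size. The memory appears only in the proof, and the program is told nothing about the reachable states. The exponent $c$ is large and has not been optimized, and we make no claim about numerical conditioning.

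## V. Extensions

### A. Arbitrary counted jump operators

Assumption 3 excludes counting the photons emitted by one qubit of a larger register. To include this case, adjoin a Hermitian unit-trace variable $\rho^{(l)}$ for each $l\in{\rm PC}$, and replace $w(t,h_l(\rho))$ by $w(t,\rho^{(l)})$. Replace $\mathcal B$ by the equations $\lambda_l\rho^{(l)}=\sigma_l\rho\sigma_l^*$ and the vanishing of the $2\times2$ minors of $\rho$ and of each $\rho^{(l)}$. Feasible points still underestimate $V$.

**Corollary 1.** *For this modified hierarchy, Theorem 1 holds without Assumption 3.*

*Proof.* Read $\preceq$ and $\mathcal Q$ modulo the new equations, with multipliers of moderate degree. Formula (2) and the estimates of Lemma 1 remain valid.

In the definition of $\Phi_z$, replace a counted operator $\sigma_l=O_l|\sigma_l|$, with $O_l$ unitary, by the invertible operator $O_l(|\sigma_l|+\eta_0I)$. The derivative bounds and $C_1$ become polynomial in $\Lambda/\eta_0$. Since $\|(I-F(\mathbf e_l))\sigma_l\chi\|\le\eta_0$, each jump version of (4) loses at most $2\Lambda\eta_0$. Thus $\omega$ in (6) increases by $2L\Lambda\eta_0$. Choosing $\theta_0$, then $1/\eta_0$, then $N$, all moderate, proves Lemma 3.

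Lemmas 4–6 are unchanged. Lemma 7 is unnecessary, since the minors are now constraints. ∎

### B. Mixed initial states and imperfect measurements

A known mixed initial state can be purified on $\mathbb C^n\otimes\mathbb C^n$. Extending all operators by the identity changes neither their norms, the law of the record, nor the costs. Corollary 1 therefore gives the same degree bound for the modified hierarchy on the doubled space. Lossy detectors are not covered, because our construction uses purity throughout.

## VI. Example

We finally show that the dependence on the initial distribution is necessary. Consider $q$ register qubits and one target qubit, so that $n=2^{q+1}$. Each register qubit is monitored by homodyne detection of its $\sigma_z$. The Hamiltonian is $u\sigma_x$ on the target, with $U=[-1,1]$. Let $\ell=0$, let $m$ be the probability that the target is in $|1\rangle$, and take $T=\frac12\ln(16q)+\frac\pi2$. Assumptions 1–3 hold with $\Lambda=q+3$.

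**Theorem 2.** *For this system and every $d\ge1$ with $1024\,d^4<n$, there is a distribution $\nu_0$ on at most $n^{2d}+1$ pure states such that $J^*-J_d^*\ge1/4$.*

*Proof.* For a probability vector $p$, consider the states $\psi=\sum_{i,j}\pm\sqrt{p_{ij}}\,|i,j\rangle$, where $i$ labels the register and $j\in\{0,1\}$ the target. Let $\mathbb E_i$ refer to the record of the register state $i$. A control with $\alpha=\int_0^Tu\,dt$ costs
$$\sum_i\mathbb E_i\big[p_{i1}\cos^2\alpha+p_{i0}\sin^2\alpha\big].$$
For uniform $p$, the value is therefore $1/2$.

At time $T_0=\frac12\ln(16q)$, the signs of the integrated currents identify $i$ except with probability $qe^{-2T_0}=1/16$. The remaining time suffices to flip the target if desired. Hence, for every $p$,
$$V(0,\psi\psi^*)\le\tfrac1{16}+\sum_i\min(p_{i0},p_{i1}).\tag{11}$$

Suppose that a polynomial of degree $d$ is within $1/8$ of $V(0,\cdot)$ on $\mathcal P$. Its average over the signs is a polynomial $\bar w(p)$ of degree at most $d$. Following Zhandry's small-range method [17], let $p$ be the empirical distribution of $r$ uniform samples. The multinomial moments show that $\mathbb E\bar w(p)-\frac12=G(1/r)$ for a polynomial $G$ of degree at most $d$. We have $|G(1/r)|\le1$ for all $r$, and $G(0)\ge-1/8$.

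Since $\min(p_{i0},p_{i1})\le r\,p_{i0}p_{i1}$, the sum in (11) has mean at most $r/(2n)$. Taking $r=n/8$ gives $G(8/n)\le-1/4$.

On $[0,a]$ with $a=1/(4d^2)$, the points $1/r$ have gaps of at most $a^2$. Markov's inequality states that $\max|G'|\le2d^2a^{-1}\max|G|$ there. Hence $\max|G|\le1+\frac12\max|G|$, and so $\max|G'|\le16d^4$. As $8/n\le a$, we obtain $1/8\le128d^4/n$, a contradiction.

The function $V(0,\cdot)$ is continuous, being an infimum of uniformly Lipschitz affine functions. By the Hahn–Banach theorem, there are distributions $\nu_0,\nu_1$ on $\mathcal P$ with equal moments up to degree $d$ and $\int V(0,\cdot)\,d(\nu_0-\nu_1)\ge1/4$. They have the same $J_d^*$, which is at most $\int V(0,\cdot)\,d\nu_1$. Carathéodory's theorem reduces $\nu_0$ to $n^{2d}+1$ atoms without changing these moments or $J^*$. ∎

Here $\log|\mathcal S|=O(qd)$. Thus the degree in Theorem 1(i) cannot be replaced by $\mathrm{poly}(\Lambda)(1+\log|\mathcal S|)^\beta$ for any $\beta<1$. The example also shows that some power of $n$ is necessary in Theorem 1(ii).

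**Remark 2.** Growth with the horizon is necessary even for a known state. Take a qubit with $H=\sigma_z/2$, no controls or detectors, $\ell=0$, $m=\langle\sigma_x\rangle$, $T\in2\pi\mathbb N$, and $\rho_0$ the $+1$ eigenstate of $\sigma_x$. Then $J^*=1$. A feasible $w(t,\rho_0)$ is at least $w(0,\rho_0)$ at even multiples of $\pi$, and at most $-1$ at odd multiples. Counting level crossings gives $J_d^*\le-1$ whenever $d<T/\pi$.

## VII. Conclusion

Under Assumptions 1–3, the degree needed to certify optimal quantum feedback is polynomial in the size of the data and in the logarithm of the number of possible initial states. For a known pure state, the Hilbert space dimension does not enter. An uncertain initial state can force a degree exponential in the number of qubits, even when all operators in the dynamics commute. The optimal exponent, and whether a dimension-free polynomial bound survives detector losses, remain open.
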